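# Sharp accuracy limits of reweighting bootstraps for high-dimensional spatial data with irregular spacing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsample, block and wild bootstraps for a spatial mean all form random linear combinations of the observations. We determine how accurate such reweighting bootstraps can be. A stationary $p$-variate field is observed at $n$ independent, nearly uniform sites in a region of volume $V$ in $\mathbb R^d$, where $d\le3$, the intensity $\Delta=n/V$ is bounded below, and $L=\log(ep)=V^{o(1)}$. For Gaussian fields with a known finite range and pairwise nondegenerate long-run covariance, the optimal worst-case error over rectangles has exact order
$$L\min\{\Delta^{d/4}(L/V)^{1/2},\ (L/V)^{2/(d+4)}\}.$$
We also find the exact order when covariances decay polynomially with a known exponent above $d+2$. The rates are attained by a subsample bootstrap that weights each observation according to the positions of its neighbours. At bounded intensity and finite range, it has a bounded subsample size and a parametric rate, so it passes the classical second-order limit of positive semidefinite lag windows. The lower bound shows that this gain must disappear as sampling becomes dense. When $p\ge n^3$, the bound holds for every distribution on the linear span of the data, including one chosen by an oracle.

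*Key words and phrases:* Bootstrap, high-dimensional inference, irregularly spaced spatial data, long-run variance, lower bound, subsample size.

## 1. Introduction

Simultaneous inference for the mean of a multivariate spatial field requires the joint distribution of many sample means. With irregular sites, this distribution is usually estimated by resampling. Lahiri and Zhu (2006) developed a grid-based block bootstrap. Kurisu et al. (2024) extended the dependent wild bootstrap of Shao (2010) to high-dimensional fields. Li and Zhang (2026) introduced spatial subsample bootstraps (SSBs) and proved their validity over rectangles. Building on Nordman and Lahiri (2004), they found an optimal subsample size of order $V^{1/(d+2)}$, which gives a variance error of order $V^{-1/(d+2)}$.

Part of this error is known to be avoidable. If covariances decay fast enough, tapering subsamples of size $b$ reduces the bias from $b^{-1}$ to $b^{-2}$ (Paparoditis and Politis, 2001; Shao, 2010). The resulting order $V^{-2/(d+4)}$ is the best we know of for schemes of this kind. It reflects a classical restriction: a positive semidefinite lag window cannot have order above two (see Andrews, 1991). Flat-top windows avoid the restriction by giving up positivity, and the estimated matrix is then repaired (Politis, 2011). Such an estimator is no longer the covariance of a reweighted sample mean.

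We show that the second-order limit fails for randomly spaced sites, and we find the limit that replaces it. Throughout, $d\le3$, $\log p$ grows more slowly than any power of $V$, and the design is the nearly uniform one of Li and Zhang (2026).

There are three contributions. First, we construct a neighbour-weighted subsample bootstrap (NSB). It is a multiplier bootstrap, but its lag window, averaged over the design, is flat near the origin up to negligible terms. Under finite range, bounded intensity and a fourth-cumulant condition, it estimates variances at rate $V^{-1/2}$ with a bounded subsample size.

Second, we prove matching lower bounds for all reweighting bootstraps over Gaussian classes with finite range or polynomial decay. The bounds are sharp up to constants in the volume, the intensity and the dimension $p$. For $p\ge n^3$, the bound over rectangles also covers arbitrary data-driven tuning.

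Third, we consider only the weaker covariance conditions under which Li and Zhang choose their subsample size. Uniformly over that class, no reweighting bootstrap has a variance error of smaller order than $V^{-1/(d+2)}$.

Section 2 describes the problem and the design, and Section 3 constructs the NSB. Section 4 states the bounds. Section 5 gives the optimal subsample size, and Section 6 discusses limitations. The remaining proofs are in Sections A–C.

**Notation.** We write $|h|$ for the maximum norm of a vector and $|S|$ for the volume of a set. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm over both the sites and the field. Let $\Lambda(t)=(1-|t|)_+$ and $\hat g(\omega)=\int e^{-\mathrm i\omega\cdot h}g(h)\,dh$, with the same convention for measures. The positive constants $c,C$ depend only on the fixed quantities $d,R_0,B_0,K,\alpha$ introduced below. All bounds are for sufficiently large $\lambda$.

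## 2. Problem description and sampling design

### 2.1 Problem description

Let $Y$ be a strictly stationary $p$-variate field on $\mathbb R^d$ with unknown mean $\mu$ and measurable covariances $\sigma_{jk}(h)=\mathrm{Cov}\{Y_j(0),Y_k(h)\}$. We observe it at sites $s=(s_1,\dots,s_n)$ in $R=\lambda R_0$, where $|R_0|=1$. Put
$$V=\lambda^d,\qquad \Delta=n/V,\qquad L=\log(ep),\qquad T=V^{1/2}(\bar Y-\mu).$$
The conditional covariance $\Xi=\mathrm{Var}(T\mid s)$ has entries $\Xi(\sigma_{jk})$, where
$$\Xi(\sigma)=\frac V{n^2}\sum_{i,l=1}^n\sigma(s_l-s_i).$$
The error of a probability measure $Q$ on $\mathbb R^p$ is
$$D(Q)=\sup_A|Q(A)-P(T\in A\mid s)|,$$
where $A$ ranges over closed rectangles.

**Definition 1.** A *reweighting bootstrap* is a statistic $T^*=\sum_{i=1}^nw_iY(s_i)$ in which the random vector $w\in\mathbb R^n$ is independent of the field given the sites. The conditional law of $w$ is arbitrary and may depend on the sites.

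We write $D^*$ for the error of the law of $T^*$ given the data, and $\Xi^*$ for the covariance of that law. Statements about $\Xi^*$ presume that $w$ has finite conditional second moments.

Centring at $\bar Y$ can be absorbed into $w$. Hence Definition 1 includes both SSBs, the grid-based block bootstrap and the spatially dependent wild bootstrap, with any block shape, taper or multiplier law. If the subsample size is estimated from the field, the bootstrap law is still supported on
$$\mathcal S=\mathrm{span}\{Y(s_1),\dots,Y(s_n)\}.$$

### 2.2 The sampling design

We take $d\le3$. The set $R_0$ is bounded and Borel, and
$$|\{x\in R_0:\mathrm{dist}(x,R_0^c)\le t\}|\le B_0t\qquad(t>0).\tag{2.1}$$
The sites are i.i.d. and independent of the field. Their density $f$ is unknown, is supported on $R$, and satisfies
$$|Vf(x)-1|\le B_0\lambda^{-1}\log\lambda\qquad(x\in R).\tag{2.2}$$
These conditions follow from the boundary condition and Assumption 3 of Li and Zhang (2026).

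We let $\lambda\to\infty$, with $n$ and $p$ depending on $\lambda$ so that
$$\Delta\ge16,\qquad L=\lambda^{o(1)}.\tag{2.3}$$
Any intensity bounded away from zero can be made at least 16 by changing the unit of length, which affects only constants. Thus (2.3) allows both pure and mixed increasing domains. The conditions of this subsection are assumed throughout.

## 3. Methodology

### 3.1 Design of the neighbour weights

The construction uses a subsample size $b$ and a neighbourhood radius $r$. We call $(r,b)$ *admissible* if $1\le b\le\lambda^{1/2}$ and either $r=0$, or
$$r\ge1\quad\text{and}\quad b^2\ge24d\,2^d\Delta r^{d+2}.\tag{3.1}$$

*Step 1 (Taper).* Let $\varphi(x)=(3/2)^{d/2}\prod_l\Lambda(x_l)$ and $k_b(h)=(\varphi*\varphi)(h/b)$. The window $k_b$ is nonnegative and vanishes for $|h|>2b$. In one dimension, $1-k_1(t)=\frac12\int\{\varphi(x+t)-\varphi(x)\}^2dx\le\frac32t^2$. Taking products gives
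$$0\le1-k_b(h)\le\tfrac32d|h|^2/b^2.\tag{3.2}$$

*Step 2 (Flattening equation).* For an even bounded function $\psi$, define
$$\Gamma_\psi(h)=\frac{\Delta}{|R\cap(R-h)|}\int_{R\cap(R-h)}\int_R\psi(x-z)\psi(x+h-z)\,dz\,dx,$$
with $0/0=0$. This function is even.

**Lemma 1.** *Let $(r,b)$ be admissible with $r\ge1$, and put $\vartheta=3dr^2/b^2$. There is an even function $\psi$, vanishing at $0$ and for $|h|>r$, such that, with $a=\{1-\Gamma_\psi(0)\}^{1/2}$,*
$$k_b(h)\big[\{a+\psi(h)\}^2+\Gamma_\psi(h)\big]=1\qquad(|h|\le r).\tag{3.3}$$
*Moreover, $\sup|\psi|\le\vartheta$, $\sup|\Gamma_\psi|\le\vartheta/8$ and $\Delta\int|\psi|\le1/8$.*

*Proof.* See Section A.1. $\square$

The function $\psi$ is the limit of a geometrically convergent iteration that uses neither $f$ nor the field. For $r=0$, we set $\psi=0$ and $a=1$.

*Step 3 (Neighbour weights).* Give the $i$th observation the weight
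$$u_i=a+\sum_{l\ne i}\psi(s_i-s_l)-\Delta\int_R\psi(s_i-z)\,dz.\tag{3.4}$$

### 3.2 The neighbour-weighted subsample bootstrap

The subsample statistic centred at $x\in\mathbb R^d$ is
$$\hat T(x)=\Delta^{-1}b^{-d/2}\sum_{i=1}^n\varphi\{(s_i-x)/b\}\,u_i\{Y(s_i)-\bar Y\}.$$
The NSB statistic is $T^*=V^{-1/2}\int\hat T(x)\,\xi(dx)$, where $\xi$ is an independent Gaussian white noise. It is a reweighting bootstrap. Given the data, it is centred Gaussian with covariance
$$\Xi^*=\sum_{i,l}M_{il}\{Y(s_i)-\bar Y\}\{Y(s_l)-\bar Y\}^\top,\qquad M_{il}=\frac V{n^2}u_iu_lk_b(s_l-s_i).\tag{3.5}$$
The matrix $M$ is positive semidefinite for every configuration of sites. Sampling $T^*$ requires no $p\times p$ matrix.

### 3.3 Connection to existing approaches

With $r=0$, the NSB is a dependent wild bootstrap with a product Parzen window. Suppose more generally that the multipliers are values of a stationary field independent of the sites. Their correlation function $k$ satisfies $1-k(2h)\le4\{1-k(h)\}$. It therefore cannot equal one near the origin unless it is constant.

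The weights (3.4) escape this restriction because conditioning on a second site at lag $h$ shifts both weights by $\psi(h)$. The bracket in (3.3) is essentially the mean of $u_iu_l$ over pairs at that lag. It exceeds one by just enough to cancel the loss from tapering.

In point process terms, the bracket is a second-order mark characteristic. It is known that such functions need not be positive definite (Schlather, 2001; Ballani et al., 2012). Data-dependent bandwidths and weights have also long been used to obtain nonnegative density estimators with higher-order bias (Abramson, 1982; Jones et al., 1995). To our knowledge, the use of this effect in a bootstrap is new, as is its sharp dependence on the intensity.

Our lower bounds differ from minimax bounds for spectral estimation, such as those of Kartsioukas et al. (2023), because they exploit the form of the procedure. They combine the monotonicity of reweighting in the covariance of the data with the standard second-moment method for sparse mixtures (Ingster and Suslina, 2003).

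## 4. Theoretical limits

### 4.1 Assumptions

Fix $K\ge1$ and $\alpha\in(1,\infty]$. Define
$$\varrho(h)=\begin{cases}K(1+|h|)^{-\alpha(d+2)},&\alpha<\infty,\\ K\,\mathbb I(|h|\le K),&\alpha=\infty,\end{cases}\qquad \rho_2(h)=K\prod_{l=1}^d\max(1,|h_l|)^{-2}.$$

**Assumption 1 (Class $\mathcal F_\alpha$).** For all $j,k$, we have $|\sigma_{jk}|\le\varrho$. Fourth moments are finite, and
$$|\mathrm{cum}\{Y_j(0),Y_j(h),Y_j(h'),Y_j(h'')\}|\le\rho_2(h)\rho_2(h')\rho_2(h'').$$

**Assumption 2 (Class $\mathcal G_\alpha$).** The field is a Gaussian member of $\mathcal F_\alpha$. Every principal submatrix of order at most two of $(\int\sigma_{jk})_{j,k}$ has all eigenvalues at least $1/K$.

The cumulant bound is that of Li and Zhang (2026). Assumption 2 allows the full long-run covariance matrix to be singular.

### 4.2 Main results

The bias of the NSB is governed by
$$\mathcal U_{r,b}=b^{-2}\int_{|h|>r}|h|^2\varrho(h)\,dh.$$
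This quantity is zero when $\alpha=\infty$ and $r\ge K$.

**Theorem 1.** *For admissible $(r,b)$, the NSB satisfies the following bounds.*

(i) *Uniformly over $\mathcal F_\alpha$,*
$$\max_j\|\Xi^*_{jj}-\Xi_{jj}\|_2\le C\{\mathcal U_{r,b}+(b^d/V)^{1/2}\}.$$

(ii) *Uniformly over $\mathcal G_\alpha$,*
$$\big\|\|\Xi^*-\Xi\|_{\max}\big\|_2+L^{-1}\|D^*\|_2\le C\{\mathcal U_{r,b}+(b^dL/V)^{1/2}\}.$$

*Proof.* See Section B. $\square$

To state the lower bound, put
$$b_0=(V/L)^{1/(d+4)},\qquad b_*=\min\{b_0,\ (\Delta^{2\alpha-2}V/L)^{1/(4\alpha+d)}\},\qquad\delta=(b_*^dL/V)^{1/2}.\tag{4.1}$$
For $\alpha=\infty$, the second entry of the minimum is read as $\Delta^{1/2}$.

**Theorem 2.** *Let $K$ be sufficiently large in terms of $d$ and $\alpha$.*

(i) *For every $p$ allowed by (2.3) and every reweighting bootstrap,*
$$\sup_{\mathcal G_\alpha}\big\|\|\Xi^*-\Xi\|_{\max}\big\|_2\ge c\delta,\qquad\sup_{\mathcal G_\alpha}\|D^*\|_2\ge cL\delta.$$

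(ii) *If also $p\ge n^3$, there is a sequence of fields in $\mathcal G_\alpha$ for which, with probability tending to one,*
$$D(Q)\ge cL\delta\quad\text{for every probability measure }Q\text{ supported on }\mathcal S.$$

*Proof.* See Sections C.1 and C.2. $\square$

**Remark 1.** In part (ii), $Q$ may depend on the data and on the true law of the field. The bound therefore applies to the plug-in subsample size of Li and Zhang (2026), and to every other selector. The proof uses independent coordinates and only rectangles of the form $\{\max_{j\in S}|x_j|\le t\}$. For $\alpha=\infty$, the fields have range at most three, so they meet the moment and mixing assumptions of that paper with any mixing exponent.

**Remark 2.** The gain in Theorem 1 requires irregular spacing. On a cubic grid of mesh $1/m$, with $m$ an integer, the same proof returns the classical order $\delta=(L/V)^{2/(d+4)}$, even at finite range and bounded intensity. See Section C.2.

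Li and Zhang derive their optimal subsample size under weaker covariance conditions than Assumption 1, and without a mixing condition. Let $\mathcal H$ consist of the stationary Gaussian fields with independent coordinates such that
$$|\sigma_{jj}|\le\rho_2,\qquad\int|h||\sigma_{jj}(h)|\,dh\le K,\qquad\int\sigma_{jj}\ge1/K.$$
These fields satisfy their Assumption 1(a) with uniform constants.

**Theorem 3.** *For $K$ sufficiently large in terms of $d$, both parts of Theorem 2 hold with $\mathcal G_\alpha$ replaced by $\mathcal H$ and $\delta$ replaced by $(L/V)^{1/(d+2)}$.*

*Proof.* See Section C.3. $\square$

Thus reweighting cannot improve the order $V^{-1/(d+2)}$ uniformly under those conditions alone.

## 5. Choice of the optimal subsample size

Let $r_*=\max\{1,(b_*^2/\Delta)^{1/(d+2)}\}$. The second entry of the minimum in (4.1) is a weighted geometric mean of $\Delta^{1/2}$ and $b_0$. There are therefore two cases:

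- If $\Delta\le b_0^2$, then $b_*^2=\Delta r_*^{d+2}$.
- If $\Delta>b_0^2$, then $b_*=b_0$, $r_*=1$ and $\delta=b_0^{-2}$.

In both cases, substitution gives
$$\delta=b_*^{-2}r_*^{-(\alpha-1)(d+2)}\quad(\alpha<\infty),\qquad r_*=1\ \text{ and }\ \delta\le b_*^{-2}\quad(\alpha=\infty).\tag{5.1}$$

**Corollary 1.** *Let $K$ be as in Theorem 2. With infima over all reweighting bootstraps,*
$$\inf\sup_{\mathcal G_\alpha}\|D^*\|_2\asymp L\delta,\qquad\inf\sup_{\mathcal G_\alpha}\big\|\|\Xi^*-\Xi\|_{\max}\big\|_2\asymp\delta.$$
*Both orders are attained by the NSB with $b\asymp b_*$. If $\delta_1$ denotes $\delta$ computed with $L=1$, then also*
$$\inf\sup_{\mathcal F_\alpha}\frac1p\sum_{j=1}^pE(\Xi_{jj}^*-\Xi_{jj})^2\asymp\delta_1^2.$$

*Proof.* If $\Delta>b_0^2$, take $r=0$ and $b=b_0$. Otherwise take $r=Kr_*$ and choose $b$ to give equality in (3.1). In both cases $b\asymp b_*\le\lambda^{3/7}$, so the pair is admissible. Also $\mathcal U_{r,b}\le C\delta$, by (5.1) and the definition of $\varrho$. Theorems 1(ii) and 2(i) give the first two statements.

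For the third, make the same choice with $L=1$ and use Theorem 1(i). For any reweighting bootstrap, $\Xi_{jj}^*$ involves only the $j$th coordinate of the field. The lower bound therefore follows by taking i.i.d. coordinates and applying Theorem 2(i) with $p=1$. $\square$

The last criterion is, up to the factor $1/p$, the one minimized by Li and Zhang (2026). At bounded intensity and finite $\alpha$, we get $\delta\asymp(L/V)^{2\alpha/(4\alpha+d)}$. This improves the second-order rate for every $\alpha>1$. At finite range,
$$b_*=\min\{\Delta^{1/2},b_0\},\qquad\delta=\min\{\Delta^{d/4}(L/V)^{1/2},(L/V)^{2/(d+4)}\}.$$
Table 1 compares the orders in the plane.

*Table 1: Orders of variance estimation error for $d=2$, fixed $p$ and finite range.*

| Method | Subsample size | Root mean squared error |
|---|---|---|
| SSB at its optimal size | $V^{1/4}$ | $V^{-1/4}$ |
| Tapered subsamples ($r=0$) | $V^{1/6}$ | $V^{-1/3}$ |
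| Best reweighting, $\Delta\le V^{1/3}$ | $\Delta^{1/2}$ | $(\Delta/V)^{1/2}$ |
| Best reweighting, $\Delta>V^{1/3}$ | $V^{1/6}$ | $V^{-1/3}$ |

## 6. Concluding remarks

The NSB uses random fluctuations of the design to cancel the bias of tapering. As the intensity grows, these fluctuations become relatively smaller, and larger subsamples are needed. Theorem 2 shows that no reweighting bootstrap avoids this cost.

The results have several limits. The distributional upper bound is proved for Gaussian fields, although the variance bound needs only Assumption 1. The choice of $(r,b)$ uses $\alpha$ and $K$. The constant in (3.1) has not been optimized, and we make no finite-sample claim. The distributional lower bounds concern the unstudentized statistic over rectangles. They do not bound the coverage error of one particular confidence set, and they do not restrict methods that leave $\mathcal S$.

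## Supplementary Materials

## A. The weights and the design

### A.1 Proof of Lemma 1

Condition (3.1) says that $\Delta(2r)^d\vartheta\le1/8$. In particular $\vartheta\le1/8$, and (3.2) gives $0\le1/k_b(h)-1\le\vartheta$ for $|h|\le r$.

Consider the even measurable functions that vanish for $|h|>r$ and satisfy $\sup|\psi|\le\vartheta$. They form a complete space under the uniform metric. On this space,
$$\Delta\int|\psi|\le\tfrac18,\qquad\sup|\Gamma_\psi|\le\tfrac18\vartheta,\qquad\sup|\Gamma_\psi-\Gamma_{\psi'}|\le\tfrac14\sup|\psi-\psi'|.$$
Define
$$(\Psi\psi)(h)=\big[\{1/k_b(h)-\Gamma_\psi(h)\}^{1/2}-\{1-\Gamma_\psi(0)\}^{1/2}\big]\,\mathbb I(|h|\le r).$$
Both square roots are evaluated above $9/16$, where the square root is $\frac23$-Lipschitz. Hence $\sup|\Psi\psi|\le\frac23(\vartheta+\vartheta/4)\le\vartheta$, and $\Psi$ is a contraction with constant $1/3$. Its fixed point satisfies (3.3). It vanishes at zero because $k_b(0)=1$. $\square$

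### A.2 Local counts

For $z\in\mathbb Z^d$, let $\nu_z=1+\Delta^{-1}\#\{i:s_i\in z+[0,1)^d\}$. Let $\mathcal Z$ index the $O(V)$ unit cells that meet $R$. Put
$$\nu_*=\max_z\nu_z,\qquad\mathcal N=V^{-1}\sum_{z\in\mathcal Z}\nu_z^8.$$

**Lemma 2.** *We have $\|\nu_*\|_q\le C(q+\log\lambda)$ for $q\ge1$, and $\|\mathcal N\|_q\le C$ for $1\le q\le2L$.*

*Proof.* Both variables increase when sites are added, and a Poisson$(n)$ variable is at least $n$ with probability at least $1/2$. At the cost of a factor two in the moments, we may therefore take the number of sites to be Poisson$(n)$.

The cell counts are then independent Poisson variables with means at most $2\Delta$. Thus $Ee^{\nu_z}\le C$, and a union bound gives the first claim. For independent nonnegative variables, Rosenthal's inequality (Boucheron et al., 2013, Chapter 15) states that
$$\Big\|\sum X_z\Big\|_q\le C\Big(\sum EX_z+q\|\max X_z\|_q\Big).$$
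Hence $\|\mathcal N\|_q\le C+Cq(q+\log\lambda)^8/V\le C$, by (2.3). $\square$

We use the following notation to bound sums over sites. Let $\|g\|_\diamond=\sum_{z\in\mathbb Z^d}\sup_{|x-z|\le1}|g(x)|$. Write $W_m(x)$ for any function of the form
$$\sum_{y_1,\dots,y_m\in\mathbb Z^d}c(y_1,\dots,y_m)\,\nu_{z+y_1}\cdots\nu_{z+y_m},\qquad x\in z+[0,1)^d,$$
whose coefficients are nonrandom, nonnegative and have sum at most $C$. Like $C$, the function $W_m$ may change between occurrences.

A product $W_mW_{m'}$ is a $W_{m+m'}$, and $W_m\le C\nu_*^m$. Grouping sites by cell gives
$$\sum_i|g(s_i-x)|W_m(s_i)\le\Delta\|g\|_\diamond W_{m+1}(x).\tag{A.1}$$
Since $\nu_z=1$ outside $\mathcal Z$, we have $\sum_{z\in\mathcal Z}\nu_{z+y}^8\le2V\mathcal N$ for every $y$. The arithmetic–geometric mean inequality then gives
$$\sum_iW_m(s_i)+n\int W_mf\le Cn\mathcal N\qquad(m\le7).\tag{A.2}$$
The quantities $\|\varrho\|_\diamond$, $\|\rho_2\|_\diamond$, $b^{-d}\|k_b\|_\diamond$ and $\Delta\|\psi\|_\diamond$ are bounded. In particular, (3.4) and (A.1) give $|u_i|\le W_1(s_i)$.

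Define $\tilde\Xi(\sigma)=\sum_{i,l}M_{il}\sigma(s_l-s_i)$.

**Lemma 3.** *Let $\sigma$ be nonrandom with $\|\sigma\|_\diamond\le C$. For $Z=\Xi(\sigma)$ or $Z=\tilde\Xi(\sigma)$,*
$$\|Z-EZ\|_q\le C(q/n)^{1/2}\qquad(2\le q\le2L).$$
*Moreover,*
$$\Big|E\Xi(\sigma)-\int\sigma-\frac{\sigma(0)}\Delta\Big|\le\frac C\lambda\Big(\log\lambda+\int|h||\sigma(h)|\,dh\Big).\tag{A.3}$$

*Proof.* Delete site $l$, keeping the numbers $n$ and $\Delta$ fixed in all formulas. By (A.1), the terms of $Z$ that contain the index $l$ have total absolute value at most $V\Delta n^{-2}W_3(s_l)=W_3(s_l)/n$.

Each remaining weight $u_i$ changes by $\psi(s_i-s_l)$. The remaining terms therefore change by at most
$$\frac{2V}{n^2}\sum_{i,i'}|\psi(s_i-s_l)|\{|\sigma(s_{i'}-s_i)|+|\sigma(s_i-s_{i'})|\}W_1(s_{i'})\le\frac{W_3(s_l)}n.$$
Adding one site at most doubles each $\nu_z$. So if $Z_l'$ is computed with $s_l$ replaced by an independent copy $s_l'$, then
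$$|Z-Z'_l|\le\{W_3(s_l)+W_3(s_l')\}/n.$$
The moment form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 15.5), followed by (A.2), gives
$$\|Z-EZ\|_q^2\le Cq\Big\|\sum_lE\{(Z-Z_l')^2\mid s\}\Big\|_{q/2}\le Cq\|\mathcal N\|_{q/2}/n.$$
Lemma 2 now proves the first claim.

For the second,
$$E\Xi(\sigma)=\frac{\sigma(0)}\Delta+(1-n^{-1})\int\sigma(h)\Big\{V\int f(x)f(x+h)\,dx\Big\}dh.$$
By (2.1) and (2.2), the braces differ from one by at most $C(\log\lambda+|h|)/\lambda$. $\square$

### A.3 Cancellation of the bias

**Lemma 4.** *If $|\sigma|\le\varrho$, then $|E\tilde\Xi(\sigma)-E\Xi(\sigma)|\le C\{\mathcal U_{r,b}+(b^d/V)^{1/2}\}$.*

*Proof.* For $r=0$, this follows directly from (3.2). Let $r\ge1$. Write $g=Vf=\mathbb I_R+\varepsilon$. Then $\int\varepsilon=0$ and $|\varepsilon|\le\bar\varepsilon:=B_0\lambda^{-1}\log\lambda$. Put $v=\Delta\psi*\varepsilon$, so that $|v|\le\bar\varepsilon$, and define
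$$F(x,y)=\{a+\psi(y-x)+v(x)\}\{a+\psi(y-x)+v(y)\}+\Delta\int\psi(x-z)\psi(y-z)g(z)\,dz.$$
Given $s_1$ and $s_2$, the other sites contribute sums of i.i.d. terms to $u_1$ and $u_2$. Computing their means and covariance, and using $\Delta\int|\psi|\le1/8$, gives
$$E(u_1u_2\mid s_1=x,s_2=y)=F(x,y)+O(V^{-1})$$
uniformly in $x,y$. Since $\psi(0)=0$, also $E(u_1^2\mid s_1=x)=F(x,x)+O(V^{-1})$. Therefore
$$E\tilde\Xi(\sigma)-E\Xi(\sigma)=\frac{\sigma(0)}\Delta I_0+(1-n^{-1})\int\sigma(h)I(h)\,dh+O(V^{-1}),$$
where
$$I_0=\frac1V\int\{F(x,x)-1\}g(x)\,dx,\qquad I(h)=\frac1V\int\{k_b(h)F(x,x+h)-1\}g(x)g(x+h)\,dx.$$
Both expressions are polynomials in the function $\varepsilon$. We bound their terms by degree.

*Degree zero.* For $I_0$, this term is $a^2+\Gamma_\psi(0)-1=0$. For $I(h)$, it is
$$\frac{|R\cap(R-h)|}V\Big(k_b(h)\big[\{a+\psi(h)\}^2+\Gamma_\psi(h)\big]-1\Big).$$
It vanishes for $|h|\le r$, by (3.3). For $|h|>r$, the square bracket equals $1-\Gamma_\psi(0)+\Gamma_\psi(h)$. The term is then at most $1-k_b(h)+\vartheta/4\le C|h|^2/b^2$ in absolute value.

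*Degree one.* By Fubini's theorem, each such term has the form $V^{-1}\int\varepsilon(z)H_h(z)\,dz$ with $|H_h|\le C$. The value $H_h(z)$ depends on $z$ only through the part of $R-z$ within distance $|h|+2r$ of the origin. For $I_0$, take $h=0$.

Thus $H_h$ is constant on the points of $R$ farther than $|h|+2r$ from $R^c$. We may subtract this constant because $\int\varepsilon=0$. By (2.1), the term is at most $C\bar\varepsilon(|h|+r)/\lambda$.

*Higher degrees.* These terms are at most $C\bar\varepsilon^2$.

Since $r\le b$ and $\int(1+|h|)\varrho(h)\,dh\le C$, the total is at most
$$C(\mathcal U_{r,b}+b\lambda^{-2}\log^2\lambda+V^{-1}).$$
The last two terms are $O\{(b/\lambda)^{d/2}\}$ because $d\le3$. $\square$

## B. Proof of Theorem 1

### B.1 Covariance estimation

Condition on the sites. Let $X_j=(Y_j(s_i)-\mu_j)_{i\le n}$, $J=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $\bar M=JMJ$. Then
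$$\Xi^*_{jk}=X_j^\top\bar MX_k,\qquad\tilde\Xi(\sigma_{jk})=E(X_j^\top MX_k\mid s).$$
By polarization, it suffices to consider $X^\top\bar MX$ for $X=X_j$ or $X=X_j\pm X_k$. The covariance $\Sigma$ of such a vector satisfies $|\Sigma_{il}|\le4\varrho(s_l-s_i)$.

The absolute row sums of $M$ are at most $Cb^d\nu_*^3/n$, and those of $\Sigma$ are at most $C\Delta\nu_*$. Hence
$$\kappa:=\|M\|\|\Sigma\|\le Cb^d\nu_*^4/V.$$
By Lemma 2 and $b\le\lambda^{1/2}$,
$$q\|\kappa\|_q\le C(b^d/V)^{1/2}\qquad(2\le q\le2L).\tag{B.1}$$
In the fourfold sum for $\mathrm{tr}\{(M\Sigma)^2\}$, bound one of the two factors $k_b$ by one. Three applications of (A.1), followed by (A.2), give
$$\mathrm{tr}\{(M\Sigma)^2\}\le\frac{V^2}{n^4}\Delta^3b^d\sum_iW_7(s_i)\le C\frac{b^d}V\mathcal N.$$
The matrix $\bar M-M$ has rank at most two and norm at most $2\|M\|$. Consequently,
$$|\mathrm{tr}\{(\bar M-M)\Sigma\}|\le4\kappa,\qquad[\mathrm{tr}\{(\bar M\Sigma)^2\}]^{1/2}\le C(b^d\mathcal N/V)^{1/2}+3\kappa.\tag{B.2}$$

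For part (i), take $X=X_j$ and denote its entries by $x_i$. The conditional variance of $X^\top\bar MX$ is
$$2\,\mathrm{tr}\{(\bar M\Sigma)^2\}+\sum_{i,l,i',l'}\bar M_{il}\bar M_{i'l'}\,\mathrm{cum}(x_i,x_l,x_{i'},x_{l'}).$$
The row-sum bound for $M$ gives
$$|\bar M_{il}|\le Vn^{-2}(1+b^d\nu_*^3/V)W_1(s_i)W_1(s_l).$$
By Assumption 1, (A.1) and (A.2), the cumulant sum is at most $C(1+b^d\nu_*^3/V)^2\mathcal N/V$. Its expectation is $O(V^{-1})$, by Lemma 2. Together with (B.1) and (B.2), this proves
$$\|\Xi^*_{jj}-\tilde\Xi(\sigma_{jj})\|_2\le C(b^d/V)^{1/2}.$$
Lemmas 3 and 4 complete part (i).

For part (ii), $X$ is Gaussian, so $X^\top\bar MX$ is a weighted sum of independent $\chi^2_1$ variables. By Bernstein's inequality, its centred conditional $L^q$ norm is at most
$$C[q\,\mathrm{tr}\{(\bar M\Sigma)^2\}]^{1/2}+Cq\kappa.$$
Take $q=2L$. Then (B.1), (B.2) and Lemmas 2–4 give
$$\|\Xi^*_{jk}-\Xi_{jk}\|_q+\|\Xi_{jk}-E\Xi_{jk}\|_q\le C\{\mathcal U_{r,b}+(b^dL/V)^{1/2}\}.$$
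Taking a maximum over $p^2$ entries costs a factor of at most $p^{2/q}\le e$. Therefore
$$\big\|\|\Xi^*-\Xi\|_{\max}+\|\Xi-E\Xi\|_{\max}\big\|_2\le C\{\mathcal U_{r,b}+(b^dL/V)^{1/2}\}.\tag{B.3}$$

### B.2 Distributional approximation

We use the following result of Fang et al. (2023, Lemma 2.2 and Remark 2.1). Let $\phi$ be the standard normal density, and let $\mathcal P$ be an intersection of $m$ half-spaces. For any matrix $G$,
$$\Big|\int_{\mathcal P}\langle G,\nabla^2\phi\rangle\Big|\le C\log(m+2)\max|v^\top Gv'|.\tag{B.4}$$
Here the maximum is over unit vectors $v,v'$ lying in a common subspace spanned by at most two normals of the half-spaces.

This yields a Gaussian comparison bound. A version for correlation matrices is Lemma 12 of Chernozhukov et al. (2026). Let $S_0,S_1$ be covariance matrices whose principal submatrices of order at most two have eigenvalues at least $1/(2K)$. Then
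$$\sup_A|N(0,S_1)(A)-N(0,S_0)(A)|\le CL\|S_1-S_0\|_{\max}.\tag{B.5}$$

To verify this, first suppose both matrices are invertible, and put $S_t=(1-t)S_0+tS_1$. The derivative of $N(0,S_t)(A)$ is half the integral in (B.4), with
$$\mathcal P=S_t^{-1/2}A,\qquad G=S_t^{-1/2}(S_1-S_0)S_t^{-1/2}.$$
Each relevant unit vector is $S_t^{1/2}x$, where $x$ has at most two nonzero entries and $x^\top S_tx=1$. Thus $(\sum_j|x_j|)^2\le4K$, and $|v^\top Gv'|\le4K\|S_1-S_0\|_{\max}$. Integration over $t$ proves (B.5). For singular matrices, add $\eta I$ and let $\eta\downarrow0$. Rectangle boundaries have probability zero because the marginal variances are positive.

By (A.3) and Assumption 2, the principal submatrices of $E\Xi$ of order at most two have eigenvalues at least $3/(4K)$. If the sum of maximum norms in (B.3) is at most $1/(8K)$, then (B.5) applies to $\Xi$ and $\Xi^*$. Otherwise we use $D^*\le1$. In either case,
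$$D^*\le CL(\|\Xi^*-\Xi\|_{\max}+\|\Xi-E\Xi\|_{\max}).$$
Now (B.3) completes the proof. $\square$

## C. Proofs of the lower bounds

### C.1 A comparison of three fields

Let $\sigma_0(h)=\prod_l\Lambda(h_l)$. This is a covariance function with $\sigma_0(0)=\int\sigma_0=1$ and
$$\hat\sigma_0(\omega)=\prod_l\Big\{\frac{\sin(\omega_l/2)}{\omega_l/2}\Big\}^2.$$
We compare it with a second covariance that gives a larger target variance. A third covariance dominates the second but is hard to distinguish from $\sigma_0$. The third need not belong to the model class.

**Proposition 1.** *There is a constant $c_1>0$, depending only on $d$ and $R_0$, with the following property. Let $\tau\ge cV^{-1/2}$ and $\tau L\to0$. Let $\pi$ be a symmetric signed measure of total variation at most one, and let $\Omega\subset\mathbb R^d$ be a symmetric Borel set. Suppose that*

(a) $\hat\pi\le\tau\,\mathbb I_\Omega$;

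(b) $V\tau^2|\Omega|\le c_1L$;

(c) $P\{\Xi(\sigma_0*\pi)\ge\tau/2\}\to1$.

*Put $\sigma_1=\sigma_0+\sigma_0*\pi$. Then the conclusions of Theorem 2 hold with $\tau$ in place of $\delta$, over the centred Gaussian fields whose coordinates are independent and each have covariance $\sigma_0$ or $\sigma_1$.*

*Proof.* Since $\hat\pi\ge-1$, the function $\sigma_1$ is a covariance. Write $v_0=\Xi(\sigma_0)$ and $v_1=\Xi(\sigma_1)$. By Lemma 3 and (c), with probability tending to one the sites are distinct and
$$\tfrac12\le v_0\le2,\qquad v_1\ge v_0+\tau/2\ge(1+\tau/4)v_0.\tag{C.1}$$
We condition on such sites.

*Step 1 (The third covariance).* Let $\Sigma_0,\Sigma_1,G$ be the $n\times n$ covariance matrices at the sites whose covariance functions have Fourier transforms $\hat\sigma_0$, $\hat\sigma_1$ and $\hat\sigma_0\mathbb I_\Omega$. Put $\Sigma'=\Sigma_0+\tau G$. By (a),
$$\Sigma_1\preceq\Sigma'.\tag{C.2}$$
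Define $U:\mathbb R^n\to L^2(\mathbb R^d)$ by $Ux=\sum_ix_i\mathbb I_{s_i+[-1/2,1/2]^d}$. It is injective because the sites are distinct. Its range consists of functions supported in a fixed cube $\mathcal C$ of volume at most $CV$.

Let $\Pi$ be the orthogonal projection onto frequencies in $\Omega$. Then $\Sigma_0=U^*U$ and $G=U^*\Pi U$. Since $U\Sigma_0^{-1/2}$ is an isometry, the matrix $H=\Sigma_0^{-1/2}G\Sigma_0^{-1/2}$ satisfies $0\preceq H\preceq I$ and
$$\mathrm{tr}(H^2)\le\mathrm{tr}(H)\le\|\Pi\,\mathbb I_{\mathcal C}\|_{\mathrm{HS}}^2=(2\pi)^{-d}|\mathcal C||\Omega|.$$
Let $\ell$ be the density of $N(0,\Sigma')$ with respect to $N(0,\Sigma_0)$. By (b), for small enough $c_1$,
$$E_{N(0,\Sigma_0)}\ell^2=\det(I-\tau^2H^2)^{-1/2}\le\exp\{\tau^2\mathrm{tr}(H^2)\}\le(ep)^{1/10}.\tag{C.3}$$

*Step 2 (A gap between rectangle probabilities).* Let $N=\lceil p^{1/10}\rceil$ and $\bar\Phi(t)=P\{|N(0,1)|>t\}$. Choose $t$ with $\bar\Phi(t)=1/(2N)$, so that $t^2\ge cL$. Put $t_0=t\sqrt{v_0}$ and
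$$P_k=\{1-\bar\Phi(t_0/\sqrt{v_k})\}^N\qquad(k=0,1).$$
The function $e^{t^2/2}\bar\Phi(t)$ is decreasing. Hence (C.1) gives $\bar\Phi(t_0/\sqrt{v_1})\ge(1+\tau t^2/10)/(2N)$. Since $P_0\ge1/2$ and $\tau L\to0$,
$$P_0-P_1\ge\tfrac12(1-e^{-\tau t^2/20})\ge c\tau L.\tag{C.4}$$
For a collection $S$ of indices, let $A_S=\{x:\max_{j\in S}|x_j|\le t_0\}$. Let $y_j\in\mathbb R^n$ contain the observations of coordinate $j$. For $w\in\mathbb R^n$, let $B_w=\{y:|w^\top y|\le t_0\}$. By (C.2),
$$N(0,\Sigma')(B_w)\le N(0,\Sigma_1)(B_w)\quad\text{for every }w.\tag{C.5}$$

*Step 3 (Part (i)).* Let $E_k$ denote conditional expectation when every coordinate has covariance $\sigma_k$. Let $Q^*$ be the bootstrap law.

Take $N$ disjoint groups of $m=\lfloor p/N\rfloor$ indices, and let $S$ contain one index from each group. Put $\ell_S=\prod_{j\in S}\ell(y_j)$. Conditioning on $w$ and applying (C.5) gives
$$E_0\{\ell_SQ^*(A_S)\}\le E_1Q^*(A_S).$$
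It follows that
$$P_0-E_0(\ell_SD^*)\le P_1+E_1D^*.$$
Let $\bar\ell$ be the average of $\ell_S$ over all $m^N$ choices of $S$. Independence and (C.3) give
$$E_0\bar\ell^{\,2}\le\{1+(ep)^{1/10}/m\}^N\le C.$$
Averaging over $S$, and using (C.4) and the Cauchy–Schwarz inequality, yields
$$c\tau L\le E_1D^*+C\{E_0(D^*)^2\}^{1/2}.\tag{C.6}$$

For the covariance, $\Xi^*_{jj}=y_j^\top\mathrm{Var}(w\mid s)\,y_j$ is a positive semidefinite quadratic form. Thus (C.2) gives $E_1\Xi^*_{jj}\le E_0\{\ell(y_j)\Xi^*_{jj}\}$. Average this inequality over $j$. By (C.3), the variable $p^{-1}\sum_j\ell(y_j)$ has bounded second moment, so
$$\tau/2\le v_1-v_0\le E_1\|\Xi^*-\Xi\|_{\max}+C(E_0\|\Xi^*-\Xi\|_{\max}^2)^{1/2}.\tag{C.7}$$
The two fields do not depend on the sites. Integrating (C.6) and (C.7) over the event (C.1), and applying Jensen's inequality, proves part (i).

*Step 4 (Part (ii)).* Split the indices into sets $J_0,J_1$, each of size at least $\lfloor p/2\rfloor$. Give the coordinates in $J_k$ covariance $\sigma_k$. Let $\varpi_1$ be uniform on $J_1$. Let $\varpi_0$ be the random probability measure on $J_0$ with $\varpi_0(j)\propto\ell(y_j)$. Define
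$$F_k(w)=\varpi_k\{j:y_j\in B_w\}.$$

We use a standard maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For $m$ i.i.d. observations, a class of sets of VC dimension $v$, and a fixed function $g\ge0$,
$$E\sup_B\Big|m^{-1}\sum_jg(y_j)\mathbb I_B(y_j)-E(g\mathbb I_B)\Big|\le C(vEg^2/m)^{1/2}.$$
The sets $B_w$ are intersections of two half-spaces, so their VC dimension is at most $Cn$.

Apply the inequality with $g=\ell$ on $J_0$ and with $g=1$ on $J_1$. Call the two suprema $\zeta_0$ and $\zeta_1$. The choice $w=0$ shows that the average of $\ell(y_j)$ over $J_0$ is within $\zeta_0$ of one. Hence $|F_0(w)-N(0,\Sigma')(B_w)|\le2\zeta_0$. With $\zeta=2\zeta_0+\zeta_1$, (C.3) and (C.5) give
$$F_0(w)\le F_1(w)+\zeta\quad\text{for all }w,\qquad E\zeta\le Cn^{1/2}p^{-9/20}.$$

Now fix the data. Let $S_k$ consist of $N$ independent draws from $\varpi_k$. Every $x\in\mathcal S$ has coordinates $x_j=w^\top y_j$ for some $w$. Therefore
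$$P_{S_0}(x\in A_{S_0})=F_0(w)^N\le F_1(w)^N+N\zeta=P_{S_1}(x\in A_{S_1})+N\zeta.$$
Integrating over $x$ shows that every $Q$ supported on $\mathcal S$ satisfies
$$E_{S_0}Q(A_{S_0})\le E_{S_1}Q(A_{S_1})+N\zeta.$$
Under the true law of $T$, each rectangle $A_{S_0}$ has probability at least $P_0$. The rectangle $A_{S_1}$ has probability $P_1$ unless an index is repeated, and repetition has probability at most $N^2/\#J_1$. Thus, simultaneously for all such $Q$,
$$2D(Q)\ge P_0-P_1-N\zeta-N^2/\#J_1.$$
For $p\ge n^3$, the last two terms are $O_p(n^{1/2}p^{-7/20})=O_p(n^{-11/20})$. This is $o_p(\tau)$ because $\tau\ge cV^{-1/2}\ge cn^{-1/2}$. Now (C.4) proves part (ii). $\square$

### C.2 Proof of Theorem 2

Write $b=b_*$ and $r=r_*$. For a small constant $c_0\le1$, put
$$\tau=c_0\delta,\qquad\beta=4r^2/b^2,\qquad\gamma=\tau/\beta.$$
Since $V^{-1/2}\le\delta\le b_0^{-2}$, the number $\tau$ meets the size conditions of Proposition 1.

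If $\Delta\le b_0^2$, then $\beta=4/(\Delta r^d)\le1/4$. Otherwise $\beta=4b_0^{-2}\to0$. In both cases $1/(\Delta r^d)\le\beta/4$. By (5.1), $\gamma\le c_0/4$, and for finite $\alpha$,
$$\gamma r^{-d}=(c_0/4)\,r^{-\alpha(d+2)}.\tag{C.8}$$

Let $\chi$ be the probability measure with density $r^{-d}\sigma_0(h/r)$. Set
$$\pi=\gamma\{\chi*\chi-(1-\beta)\chi\},\qquad\Omega=\{\hat\chi>1-\beta\}.$$
The total variation of $\pi$ is at most $2\gamma\le1$. Since $0\le\hat\chi\le1$ and $\hat\pi=\gamma\hat\chi(\hat\chi-1+\beta)$, condition (a) holds.

We have $1-\hat\sigma_0(\omega)\ge c|\omega|^2$ on the bounded set $\{\hat\sigma_0>1/2\}$. Hence $|\Omega|\le C(\sqrt\beta/r)^d\le Cb^{-d}$, and $V\tau^2|\Omega|\le Cc_0^2L$. This gives (b) for small $c_0$.

The function $\sigma_0*\pi/\gamma$ has bounded $\diamond$-norm and integral $\beta$. Its value at zero is at least $-r^{-d}$, and it vanishes for $|h|>2r+1$. By Lemma 3,
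$$\Xi(\sigma_0*\pi)\ge\gamma\Big\{\beta-\frac1{\Delta r^d}-O_p\Big(\frac{r+\log\lambda}\lambda+n^{-1/2}\Big)\Big\}.$$
The remainder is $o_p(\beta)$, because $b^2\le b_0^2\le\min(\lambda^{6/7},V^{2/5})$. As $1/(\Delta r^d)\le\beta/4$, condition (c) follows.

It remains to check that the fields belong to $\mathcal G_\alpha$. Their coordinates are independent, $\int\sigma_0=1$ and $\int\sigma_1=1+\tau$. Also,
$$|\sigma_1(h)|\le\sigma_0(h)+2\gamma r^{-d}\,\mathbb I(|h|\le2r+1).$$
For finite $\alpha$, (C.8) shows that the right side is at most $\varrho(h)$ when $K\ge2\cdot4^{\alpha(d+2)}$. For $\alpha=\infty$, we have $r=1$, and $K\ge3$ suffices. Proposition 1 completes the proof. $\square$

*Proof of Remark 2.* Take the sites $m^{-1}\mathbb Z^d\cap(0,\lambda]^d$, with $\lambda$ an integer. The proof of Proposition 1 needs only (C.1), $n\ge V$, and distinct sites in a cube of volume $O(V)$.

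Use the construction above with $r=1$, $b=b_0$ and $\delta=b_0^{-2}$. For every $x$, we have $m^{-d}\sum_{h\in m^{-1}\mathbb Z^d}\sigma_0(h-x)=1$. Hence $\Xi(\sigma_0)=1+O(1/\lambda)$ and $\Xi(\sigma_0*\pi)=\gamma\{\beta+O(1/\lambda)\}$. Since $1/\lambda=o(\beta)$, (C.1) holds. $\square$

### C.3 Proof of Theorem 3

Put
$$m=(V/L)^{1/(d+2)},\qquad\tau=c_0/m,\qquad\beta=1/(2d),\qquad\gamma=\tau/\beta.$$
The size conditions on $\tau$ hold, and $\gamma\to0$. Let $\chi_l$ be the probability measure on the $l$th coordinate axis with density $m^{-1}\Lambda(t/m)$. Let $\chi=d^{-1}\sum_l\chi_l$, and let $\chi_0$ be the unit mass at the origin. Set
$$\pi=\gamma\{\chi-(1-\beta)\chi_0\},\qquad\Omega=\{\hat\chi>1-\beta\}.$$
Condition (a) is immediate.

On $\Omega$, every $\hat\chi_l$ with $1\le l\le d$ exceeds $1/2$, so $|\omega|\le C/m$. Thus $V\tau^2|\Omega|\le Cc_0^2L$, which gives (b) for small $c_0$.

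Since $m=o(\lambda)$, Lemma 3 gives
$$\Xi(\sigma_0*\pi)\ge\gamma\{\beta-1/\Delta-o_p(1)\}.$$
We have $1/\Delta\le1/16\le3\beta/8$, so (c) holds.

Finally, $0\le\sigma_1\le\sigma_0+\gamma\,\sigma_0*\chi$. For $1\le l\le d$, the function $\sigma_0*\chi_l$ is at most $1/m$. It vanishes unless $|h_l|\le m+1$ and all other coordinates lie in $[-1,1]$. On that set, $\rho_2(h)\ge K(m+1)^{-2}$. Since $\gamma\le2d/m$, we obtain $|\sigma_1|\le\rho_2$ for large $K$.

Also, $\int|h||\sigma_1(h)|\,dh\le1+\gamma(m+1)\le1+4d$ and $\int\sigma_1=1+\tau$. The fields therefore belong to $\mathcal H$, and Proposition 1 applies. $\square$
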